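# Sharp bounds on steady-state stability margins of networked epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compartmental epidemic with permanent immunity and no vital dynamics ends in a stable positive feedback loop, whose gain $\bar R$ is less than one. We ask how stable this loop can be. For strongly connected networks with mass-action incidence, and in the limit of a small initial infection, we determine up to its lower endpoint the set of values of $\bar R$ compatible with a given basic reproduction number $R_0>1$. Homogeneous mixing minimises $\bar R$ under positive semidefinite mixing, but not among undirected networks. There the sharp bound is $\bar R^2e^{-\bar R^2}\ge R_0^2e^{-R_0^2}$, and large stars approach it. For directed networks we find the sharp bound for every $R_0$ and every maximal cycle length. We also show that if the cycles of transmission and progression contain at most $\ell$ compartments, then the final decay rate is at most $c_\ell$ times the initial growth rate. The best constant $c_\ell$ equals $1$ for $\ell\le3$, exceeds $1$ for $\ell\ge4$, and is asymptotic to $\ell/\log\ell$.

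## 1 Introduction

An epidemic does not stop when it reaches herd immunity. It overshoots, and the reproduction number $\bar R$ of the remaining susceptible population is less than one. This number measures the protection that the outbreak leaves behind: transmission must increase by a factor greater than $1/\bar R$ before the disease can invade again. In a homogeneously mixing population, the final size relation [11, 13] determines it from the basic reproduction number (BRN) $R_0$ through $\bar Re^{-\bar R}=R_0e^{-R_0}$.

Khong and Su [12], extending an analysis of the SIDARTHE model [9], represent networked epidemics as positive feedback systems. They show that the limiting loop is exponentially stable precisely when $\bar R<1$, and deduce that the susceptible proportion ends below $1/R_0$ in some subgroup. The inequality $\bar R<1$ is also established for trait-structured SEIR models in [2]. Quantitative work has concentrated on numbers of cases, such as the final size in heterogeneous populations [3, 5] and the overshoot in the SIR model [14]. In random graph theory, $\bar R$ occurs as the norm of the dual kernel [6], and [10] proves a first-order symmetry between the two sides of the critical point for a fixed kernel. To our knowledge, the range of $\bar R$ over networks with a given BRN has not been studied.

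This paper determines that range for strongly connected networks without vital dynamics or loss of immunity, in the limit of a small initial infection. The answer is governed by the inequality
$$\bar R^{\ell}e^{-\bar R^{\ell}}\ \ge\ R_0^{\ell}e^{-R_0^{\ell}}. \tag{1}$$
It holds with $\ell=1$ under positive semidefinite mixing, and with $\ell=2$ on undirected networks of any size. On directed networks it holds with $\ell$ equal to the maximal cycle length, provided that $\ell\le3$ or $R_0\ge2$. For longer cycles and smaller $R_0$ it can fail, and we find the bound that replaces it. In each class, every value strictly between the bound and $1$ occurs.

Our second result concerns time scales. An SIR epidemic in a single group fades more slowly than it grew. We show that the decay rate is at most the growth rate whenever the cycles of transmission and progression have at most three compartments, and also for SIR models on undirected networks. The statement fails with four compartments, and we obtain the best constant for each cycle length.

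The proofs write $R_0$ and $\bar R$ as spectral radii of two diagonal scalings of one stochastic matrix, and estimate both along the same cycles. The averaging step is in the tradition of Friedland and Karlin [8] and Donsker and Varadhan [7]. Directed networks with small $R_0$ require a separate argument, which selects a single cycle by convexity.

Section 2 collects preliminaries and Section 3 states the problem. The main results are proved in Section 4, and are applied to group and networked models in Sections 5 and 6. Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Matrix theory

We write $M\ge0$ if all entries of $M$ are nonnegative, $M>0$ if in addition $M\neq0$, and $M\gg0$ if all entries are positive. Quotients and functions of vectors are taken entrywise. The vector of ones is $\mathbf 1$, and $e_k$ is the $k$th coordinate vector. The spectral radius of $M$ is $\rho(M)$, and the largest real part of an eigenvalue is $\mu(M)$. A matrix is Metzler if its off-diagonal entries are nonnegative. Scalars count as irreducible matrices.

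We use the following facts [4]. If $M$ is Metzler and irreducible, then $\mu(M)$ is a simple eigenvalue with positive left and right eigenvectors, and these are the only nonnegative eigenvectors up to scaling. If $M\ge0$ and $Mv\le v$ for some $v\gg0$, then $\rho(M)\le1$. If $A$ is Metzler and Hurwitz, then $-A^{-1}\ge0$.

We call $K\ge0$ *reciprocal* if $DK$ is symmetric for some diagonal $D$ with positive diagonal. We call it *assortative* if $DK$ can also be chosen positive semidefinite. Both properties are preserved when $K$ is multiplied on either side by a positive diagonal matrix.

### 2.2 Graph theory

The digraph $\mathcal G_M$ has an edge $j\to i$ when $M_{ij}\ne0$. Paths and cycles do not repeat nodes, and a loop is a cycle of length one. A *circulation* on a digraph, possibly with parallel edges, is a nonnegative weighting of the edges for which inflow equals outflow at each node. Every circulation is a finite sum of positive multiples of cycles contained in its support [1].

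### 2.3 Conjugate reproduction numbers

For $R\ge1$, let $R^*\in(0,1]$ be defined by $R^*e^{-R^*}=Re^{-R}$. It is a decreasing function of $R$. For integers $\ell\ge1$, put
$$f_\ell(R)=\big((R^\ell)^*\big)^{1/\ell},\qquad \chi_\ell(R)=\frac{1-f_\ell(R)}{R-1},\qquad c_\ell=\sup_{R>1}\chi_\ell(R).$$
For $\bar R<1<R_0$, inequality (1) says that $\bar R\ge f_\ell(R_0)$.

**Lemma 1.**

(i) *For $R_1,R_2\ge1$ we have $(R_1R_2)^*\le R_1^*R_2^*$. Moreover, $f_{\ell+1}\le f_\ell$.*

(ii) *The function $(1/R^*-1)/(1-1/R)$ is increasing on $(1,\infty)$.*

(iii) *There is $T_\ell\in[1,2)$, with $T_\ell=1$ for $\ell\le3$, such that $\chi_\ell$ increases on $(1,T_\ell]$, and the tangent to $f_\ell$ at any $R\ge T_\ell$ lies below $f_\ell$ on $[1,\infty)$.*

(iv) *We have $c_1=c_2=c_3=1$, $c_\ell>1$ for $\ell\ge4$, and $c_\ell\sim\ell/\log\ell$ as $\ell\to\infty$.*

**Proof.** For $h>0$, let
$$a(h)=\frac{h}{1-e^{-h}},\qquad b(h)=a(h)e^{-h}=a(h)-h. \tag{2}$$
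Then $a$ increases from $1$ to $\infty$, $b<1$, and $be^{-b}=ae^{-a}$. Thus $b=a^*$.

Put $\Lambda=\coth(h/2)-2/h$. Since $a-1=\frac h2(1+\Lambda)$ and $1-b=\frac h2(1-\Lambda)$,
$$\psi(h):=\log\frac{a-1}{1-b}=2\operatorname{artanh}\Lambda(h).$$
This extends to a smooth odd function with $\psi'(0)=1/3$. We have $\Lambda'=2/h^2-1/(2\sinh^2(h/2))>0$, so $\psi$ and $\psi'$ are positive for $h>0$.

The identity $\Lambda'=\frac12(1-\Lambda^2)-2\Lambda/h$ gives $h\psi'=h-2\sinh\psi$. Differentiating twice,
$$h\psi'''=-2(1+\cosh\psi)\psi''-2(\psi')^2\sinh\psi. \tag{3}$$
Suppose that $\psi''(h_0)\ge0$ for some $h_0>0$. Since $\psi''(0)=0$, the maximum of $\psi''$ on $[0,h_0]$ is attained at a point of $(0,h_0]$. There $\psi''\ge0$ and $\psi'''\ge0$, contrary to (3). Hence $\psi'$ decreases strictly from $1/3$. Its limit is $0$, because $\psi=\log h+o(1)$ as $h\to\infty$.

(i) Let $\Gamma(u)=-\log\big((e^u)^*\big)$. Differentiating $a-\log a=b-\log b$ gives $\Gamma'(\log a)=e^{\psi}$. So $\Gamma$ is convex and $\Gamma(0)=0$. It follows that $\Gamma$ is superadditive and that $\Gamma(u)/u$ increases. These give the two claims.

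(ii) At $R=a(h)$ the function equals $e^{h-\psi(h)}$, and $\psi'<1$.

(iii) For $R^\ell=a(h)$ we have $f_\ell'(R)=-\exp(\psi(h)-h/\ell)$. In particular, $\chi_\ell(1+)=1$. If $\ell\le3$, then $f_\ell$ is convex. This proves (iii) in that case and gives $c_\ell=1$.

If $\ell\ge4$, there is $R_I>1$ with $f_\ell''<0$ on $(1,R_I)$ and $f_\ell''>0$ on $(R_I,\infty)$. Let $E(R)=f_\ell(R)-(R-1)f_\ell'(R)-1$. Then
$$E(1)=0,\qquad E'=-(R-1)f_\ell'',\qquad \chi_\ell'=E/(R-1)^2.$$
Since $\chi_\ell(R)\to0$ as $R\to\infty$, the function $E$ is positive up to some $T_\ell>R_I$ and negative afterwards. Therefore $\chi_\ell$ increases on $(1,T_\ell]$ and $c_\ell=\chi_\ell(T_\ell)>1$, which forces $T_\ell<2$.

For $R\ge T_\ell$, the tangent at $R$ lies below $f_\ell$ on $[R_I,\infty)$ by convexity, and at $1$ because $E(R)\le0$. By concavity it also lies below $f_\ell$ on $[1,R_I]$.

(iv) Only the asymptotic statement remains. As $b\ge e^{-h}$,
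$$\chi_\ell=\frac{1-b^{1/\ell}}{a^{1/\ell}-1}\le\frac{\min\{\ell,h\}}{\log a(h)}.$$
With $u=\log a$, the ratio $h/\log a=1+\Gamma(u)/u$ increases. The right-hand side is therefore largest at $h=\ell$, and $c_\ell\le\ell/\log\ell$ for $\ell\ge2$. At $h=\ell\log\ell$ we have $a^{1/\ell}-1\sim(\log\ell)/\ell$ and $b^{1/\ell}=a^{1/\ell}/\ell\to0$, which gives the matching lower bound. ∎

## 3 Problem formulation

Consider the feedback interconnection $[G,\Delta]$ of
$$G:\ \ \dot x=Ax+Bu,\quad y=Cx,\qquad\qquad \Delta:\ \ \dot s=-\operatorname{diag}(s)y,\quad u=\operatorname{diag}(s)y. \tag{4}$$
Here $s\in\mathbb R^N$ lists the susceptible proportions in $N$ groups, and $x\in\mathbb R^n$ lists the infected compartments. The matrix $A$ is Metzler and Hurwitz, and $B,C\ge0$. This is the setting of [12, Theorem 12], with the matrix $M_2$ of that paper absorbed into $C$. Let
$$K=\hat G(0)=-CA^{-1}B,\qquad R_0=\rho(K).$$
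The following assumption is in force throughout.

**Assumption 2.** *The matrices $K$ and $A+BC$ are irreducible, and $R_0>1$.*

Every irreducible $K\ge0$ with $\rho(K)>1$ occurs, for example in the networked SIR model $(A,B,C)=(-I,I,K)$. The next lemma is standard (see [2, 3, 12]). We include a proof because we need the continuity statement.

**Lemma 3.** *The equation*
$$h=K(\mathbf 1-e^{-h}) \tag{5}$$
*has exactly one solution $h>0$. It satisfies $h\gg0$ and depends continuously on $K$. If $0\ll s(0)\le\mathbf 1$ and $x(0)>0$, then $s(t)$ converges, and its limit tends to $\bar s:=e^{-h}$ as $(s(0),x(0))\to(\mathbf 1,0)$.*

**Proof.** The vector $s$ is positive and nonincreasing, so $u=-\dot s$ is integrable. Hence $x$ is integrable and tends to zero. By irreducibility, $g=\int_0^\infty y\,dt\gg0$. Integrating (4) gives $s(\infty)=\operatorname{diag}(s(0))e^{-g}$ and
$$g=\eta+K\operatorname{diag}(s(0))(\mathbf 1-e^{-g}),\qquad \eta=-CA^{-1}x(0). \tag{6}$$

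Consider any sequence $g_k\gg0$ with $g_k=\eta_k+K_k(\mathbf 1-e^{-g_k})$, where $0\le\eta_k\to0$ and $0\le K_k\to K$. It is bounded, and its limit points solve (5). Testing on the vector $g_k$ shows that
$$\rho\big(K_k\operatorname{diag}((\mathbf 1-e^{-g_k})/g_k)\big)\le1.$$
Since $R_0>1$, zero is not a limit point. All the claims therefore follow once positivity and uniqueness are shown.

A solution $h>0$ is positive by irreducibility. Suppose that $h,h'$ are two such solutions and $t=\min_ih_i/h_i'<1$. Strict concavity gives $\mathbf 1-e^{-h}\gg t(\mathbf 1-e^{-h'})$, whence $h\gg th'$, a contradiction. Thus $h\ge h'$, and by symmetry $h=h'$. ∎

We study the *residual reproduction number*, the *growth rate* and the *decay rate*:
$$\bar R=\rho(\operatorname{diag}(\bar s)K),\qquad r=\mu(A+BC),\qquad d=-\mu(A+B\operatorname{diag}(\bar s)C).$$
For $k\ge0$, the matrix $A+kB\operatorname{diag}(\bar s)C$ is Hurwitz if and only if $k\bar R<1$ [12, Theorem 11]. So $1/\bar R$ is the gain margin of the limiting loop. Also, $r>0$ because $R_0>1$ [15].

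Our objective is to find the possible values of $\bar R$ given $R_0$, and the supremum of $d/r$.

## 4 Positive feedback systems

### 4.1 Decomposition into cycles

With $h$ as in Lemma 3, define
$$z=\mathbf 1-e^{-h},\qquad a=h/z,\qquad P=\operatorname{diag}(h)^{-1}K\operatorname{diag}(z).$$
The following change of variables removes the implicit equation (5) from the problem.

**Lemma 4.** *The matrix $P$ is row-stochastic, $a\gg\mathbf 1$, $a_i^*=\bar s_ia_i$, and*
$$R_0=\rho(\operatorname{diag}(a)P),\qquad \bar R=\rho(\operatorname{diag}(a^*)P)<1. \tag{7}$$
*Conversely, every irreducible row-stochastic $P$ and every $a\gg\mathbf 1$ arise in this way from an irreducible $K$ with $\rho(K)>1$.*

**Proof.** Equation (5) gives $P\mathbf 1=\mathbf 1$, and (2) gives $a_i^*=\bar s_ia_i<1$. Then (7) follows from $\operatorname{diag}(z)^{-1}K\operatorname{diag}(z)=\operatorname{diag}(a)P$. For the converse, take $h=a-a^*$ and $K=\operatorname{diag}(h)P\operatorname{diag}(\mathbf 1-e^{-h})^{-1}$. ∎

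The next assumption depends on an integer $\ell\ge1$ and is imposed only where stated.

**Assumption 5.** *At least one of the following holds.*

(a) *Every cycle of $\mathcal G_{A+BC}$ has length at most $\ell$.*

(b) *$K$ is reciprocal, $B=[\,I_N\ \ 0\,]^T$, and every path of $\mathcal G_A$ has at most $\ell/2$ nodes.*

In (b), each group has one compartment that receives its new infections. The contact network may have arbitrarily long cycles.

**Lemma 6.** *Under Assumption 5, there are finitely many numbers $\omega_c>0$ and $R_c\ge1$ such that*
$$r\ge\sum_c\omega_c(R_c-1),\qquad d\le\sum_c\omega_c\big(1-f_\ell(R_c)\big). \tag{8}$$
*If $A=-I$, then in addition $\sum_c\omega_c=1$.*

**Proof.** *Step 1: a circulation.* The matrix $L=A+B\operatorname{diag}(a)^{-1}C$ is Metzler and irreducible. The vector $\xi=-A^{-1}Bz\ge0$ satisfies $C\xi=h$, so $\xi\ne0$ and $L\xi=0$. Hence $\xi\gg0$, and there is $\zeta\gg0$ with $\zeta^TL=0$ and $\zeta^T\xi=1$.

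Form a digraph on the $n$ compartments with the following edges, omitting those of weight zero:

- for $i\ne j$, a *progression edge* $j\to i$ of weight $\zeta_iA_{ij}\xi_j$;
- for all $i,j$ and each group $k$, an *infection edge* $j\to i$ with label $k$ and weight $\zeta_iB_{ik}C_{kj}\xi_j/a_k$.

Denote the weights by $\phi_e$. The inflow and the outflow at $i$ both equal $-\zeta_iA_{ii}\xi_i$, so $\phi$ is a circulation. Its total weight is $-\sum_i\zeta_iA_{ii}\xi_i$, which equals $1$ if $A=-I$.

*Step 2: short cycles.* We claim that $\phi$ is a sum of cycles $c$, with coefficients $t_c>0$ and lengths $n_c\le\ell$. This is immediate in case (a).

In case (b), put $\theta=\operatorname{diag}(a)^{-1}B^T\zeta\gg0$. From $\zeta^TL=0$ we get $\zeta^T=-\theta^TCA^{-1}$, and therefore $\theta^TK=\theta^T\operatorname{diag}(a)$. If $DK$ is symmetric, then also
$$(Dz)^TK=(DKz)^T=(Dh)^T=(Dz)^T\operatorname{diag}(a).$$
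The positive left eigenvector of $K\operatorname{diag}(a)^{-1}$ is unique up to scaling, so $\theta$ is a multiple of $Dz$. It follows that $\Pi_{kl}:=\theta_kK_{kl}z_l$ is symmetric in $k$ and $l$.

Let $\xi^l=-A^{-1}Be_lz_l$ and $(\zeta^k)^T=-\theta_ke_k^TCA^{-1}$. These vectors are nonnegative, and they sum to $\xi$ and $\zeta$ respectively. Define a weighting $\phi^{kl}$ as follows. A progression edge $j\to i$ has weight $\zeta_i^kA_{ij}\xi_j^l$, the infection edge $j\to k$ has weight $\theta_kC_{kj}\xi_j^l$, and infection edges with other labels have weight zero. Then $\sum_{k,l}\phi^{kl}=\phi$.

The equations $(\zeta^k)^TA=-\theta_ke_k^TC$ and $A\xi^l=-Be_lz_l$ show that the outflow of $\phi^{kl}$ at $i$ is $-\zeta_i^kA_{ii}\xi_i^l$, and that its inflow is
$$-\zeta_i^kA_{ii}\xi_i^l+\Pi_{kl}(\delta_{ik}-\delta_{il}).$$
Hence $\phi^{kl}+\phi^{lk}$ is a circulation. A cycle in its support has at most two infection edges, since each of these ends at $k$ or $l$. Its nodes are thus covered by at most two paths of $\mathcal G_A$, and its length is at most $\ell$. As $\phi=\frac12\sum_{k,l}(\phi^{kl}+\phi^{lk})$, the claim follows.

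*Step 3: averaging.* Set $\omega_c=t_cn_c$, so that $\sum_c\omega_c=\sum_e\phi_e$. Given $w\gg0$ in $\mathbb R^N$, let $w_e=w_k$ on edges with label $k$, and $w_e=1$ on progression edges. Let $\lambda=\mu(A+B\operatorname{diag}(w/a)C)$ have eigenvector $v\gg0$, and put $X=v/\xi$.

Multiply the $i$th eigenvalue equation by $\zeta_i/X_i$ and sum over $i$. This gives
$$\lambda=\sum_{e:\,j\to i}\phi_e\Big(w_e\frac{X_j}{X_i}-1\Big)\ \ge\ \sum_c\omega_c\Big[\Big(\prod_{e\in c}w_e\Big)^{1/n_c}-1\Big].$$
The last step is the arithmetic–geometric mean inequality on each cycle, around which the ratios $X_j/X_i$ multiply to one.

Taking $w=a$ gives the first part of (8), with $R_c=(\prod_{e\in c}a_e)^{1/n_c}$. Taking $w=a^*$ gives $\lambda=-d$. The second part follows because $(\prod_{e\in c}a_e^*)^{1/n_c}\ge f_{n_c}(R_c)\ge f_\ell(R_c)$ by Lemma 1(i). ∎

### 4.2 Bounds on the gain margin

Let $\ell\ge2$ and $m=\ell-1$. For $R>1$ and $\tau\ge1$, let $Y_\tau(R)$ be the solution $Y\in(1-1/\tau,1)$ of
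$$Y\big(1-\tau(1-Y)\big)^m=\Big[R\big(1+\tau(R-1)\big)^m\Big]^*. \tag{9}$$
It exists and is unique, since the left-hand side increases from $0$ to $1$ on that interval. Define
$$F_\ell(R)=\inf_{\tau\ge1}Y_\tau(R).$$
The function $F_\ell$ is nonincreasing, and $F_\ell\le Y_1=f_\ell$.

When $R_0<T_\ell$, the tangent property in Lemma 1(iii) is unavailable. In that range we use the following result in place of averaging.

**Lemma 7.** *Let $P$ be row-stochastic, and suppose that $\mathcal G_P$ has no cycle longer than $m+1$, where $m\ge1$. For $\kappa>0$, define*
$$\Phi(X)=\begin{cases}1+\kappa-\kappa X,&X\ge1,\\ (1+\kappa-\kappa X^{-1/m})^{-m},&0<X<1,\end{cases}$$
*where the second expression is read as $+\infty$ if the bracket is not positive. Then for all $v,w\gg0$ there is an index $i$ with*
$$(Pw)_i/w_i\ \ge\ \Phi\big((Pv)_i/v_i\big).$$

**Proof.** On $(0,1]$, $\Phi$ is a nonincreasing convex function of a concave function. Both one-sided derivatives at $1$ equal $-\kappa$. Hence $\Phi$ is convex.

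Suppose that the conclusion fails for every $i$. By Jensen's inequality, each $i$ has a successor $j$ with $P_{ij}>0$ and $w_j/w_i<\Phi(v_j/v_i)$. Following successors leads to a cycle of at most $m+1$ steps. The ratios $X_t=v_j/v_i$ and $Z_t=w_j/w_i$ on its steps satisfy
$$Z_t<\Phi(X_t),\qquad \prod_tX_t=\prod_tZ_t=1.$$

For $u\ge0$, let $J(u)=-\log(1+\kappa-\kappa e^u)$, again with value $+\infty$ if the bracket is not positive. This function is convex and $J(0)=0$, so it is superadditive. Write $u_t=|\log X_t|$. On steps with $X_t>1$ we have $\log Z_t<-J(u_t)$, so in particular $J(u_t)$ is finite. On the other steps we have $\log Z_t<mJ(u_t/m)$.

The $u_t$ have the same sum $U$ over both kinds of step, and at most $m$ steps are of the first kind. Jensen's inequality, after padding with zeros, and superadditivity give
$$\sum_{X_t>1}J(u_t)\ \ge\ mJ(U/m)\ \ge\sum_{X_t\le1}mJ(u_t/m).$$
Hence $\sum_t\log Z_t<0$, a contradiction. ∎

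**Theorem 8.** *Consider the feedback system (4) under Assumption 2.*

(i) *If $K$ is assortative, then $\bar R\ge f_1(R_0)=R_0^*$.*

(ii) *If $K$ is reciprocal, then $\bar R\ge f_2(R_0)$.*

(iii) *If $\mathcal G_K$ has no cycle longer than $\ell$, where $\ell\ge2$, then $\bar R\ge F_\ell(R_0)$. If also $R_0\ge T_\ell$, then $\bar R\ge f_\ell(R_0)$.*

**Proof.** Since $\bar R$ depends only on $K$, we may take $(A,B,C)=(-I,I,K)$. Then $r=R_0-1$ and $d=1-\bar R$.

(i) Scale $D$ so that the numbers $\pi_i=D_{ii}z_ih_i$ sum to one. The matrix $\operatorname{diag}(\pi)P=\operatorname{diag}(z)DK\operatorname{diag}(z)$ is symmetric and positive semidefinite. So is $S=\operatorname{diag}(\pi)^{1/2}P\operatorname{diag}(\pi)^{-1/2}$, and $S\sqrt\pi=\sqrt\pi$. Therefore $S-\sqrt\pi\sqrt\pi^{\,T}$ is positive semidefinite.

For $w\gg0$, the matrix $\operatorname{diag}(w)P$ is similar to $\operatorname{diag}(w)^{1/2}S\operatorname{diag}(w)^{1/2}$. Thus $\rho(\operatorname{diag}(w)P)\ge\pi^Tw$, an inequality due to Friedland and Karlin [8]. Since $f_1$ is convex and decreasing,
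$$\bar R\ge\pi^Ta^*\ge f_1(\pi^Ta)\ge f_1(R_0).$$

(ii) Whenever Assumption 5 holds, Lemma 6 gives $R_0\ge\sum_c\omega_cR_c$ and $\bar R\ge\sum_c\omega_cf_\ell(R_c)$, with $\sum_c\omega_c=1$. If $R_0\ge T_\ell$, then Lemma 1(iii) yields
$$\bar R\ \ge\ f_\ell(R_0)+f_\ell'(R_0)\Big(\sum_c\omega_cR_c-R_0\Big)\ \ge\ f_\ell(R_0). \tag{10}$$
For reciprocal $K$, Assumption 5(b) holds with $\ell=2$, and $T_2=1$.

(iii) If $R_0\ge T_\ell$, apply (10) with Assumption 5(a). Now let $R_0<T_\ell$, and suppose for a contradiction that
$$\bar R<F_\ell(R_0)\le f_\ell(R_0)\le R_0^*. \tag{11}$$
Put $p=R_0-1$, $q=1-\bar R$ and $\kappa=q/p$. Apply Lemma 7 to the positive eigenvectors $v$ of $\operatorname{diag}(a)P$ and $w$ of $\operatorname{diag}(a^*)P$. By (7), some entry $\alpha>1$ of $a$ satisfies
$$\bar R/\alpha^*\ge\Phi(R_0/\alpha). \tag{12}$$

Suppose first that $\alpha\le R_0$. Subtracting $\bar R=1+\kappa-\kappa R_0$ from (12) gives
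$$\frac{1/\alpha^*-1}{1-1/\alpha}\ \ge\ \frac{\kappa R_0}{\bar R}\ =\ \frac{1/\bar R-1}{1-1/R_0}\ >\ \frac{1/R_0^*-1}{1-1/R_0},$$
contrary to Lemma 1(ii).

Hence $\alpha=R_0(1+\tau p)^m$ for some $\tau>0$. Now (12) says that $\tau q<1$ and
$$\big[(1+p)(1+\tau p)^m\big]^*\le(1-q)(1-\tau q)^m. \tag{13}$$
If $\tau\ge1$, comparison with (9) gives $\bar R\ge Y_\tau(R_0)$, which contradicts (11).

If $\tau<1$, put $\tau'=(1+m\tau)/\ell<1$. Apply the arithmetic–geometric mean inequality to both products in (13), recalling that conjugation is decreasing. This gives $f_\ell(1+\tau'p)\le1-\tau'q$. By Lemma 1(iii),
$$q/p\le\chi_\ell(1+\tau'p)\le\chi_\ell(R_0).$$
This means $\bar R\ge f_\ell(R_0)$, which again contradicts (11). ∎

The next result shows that neither these bounds nor the bound $\bar R<1$ can be improved.

**Theorem 9.** *Fix $R>1$ and $\ell\ge2$. Among irreducible matrices $K$ with $R_0=R$, the residual reproduction number takes*

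(i) *every value in $[f_1(R),1)$ on assortative $2\times2$ matrices;*

(ii) *every value in $(f_2(R),1)$ on reciprocal $2\times2$ matrices;*

(iii) *every value in $(F_\ell(R),1)$ on $\ell\times\ell$ matrices.*

*Moreover, $F_\ell(R)=f_\ell(R)$ for $R\ge T_\ell$, and in particular whenever $\ell\le3$ or $R\ge2$.*

**Proof.** The irreducible nonnegative matrices of a given size form a convex set, as do the symmetric positive semidefinite ones among them. After rescaling to spectral radius $R$, these sets remain connected. By Lemma 3, the values of $\bar R$ on each form an interval. It suffices to examine the endpoints.

For the upper endpoint, rescale $\operatorname{diag}(R,1,\dots,1)+\varepsilon\mathbf 1\mathbf 1^T$ to have spectral radius $R$. This matrix is positive definite. As $\varepsilon\downarrow0$, every limit point of $h_2$ solves $h_2=1-e^{-h_2}$, so $h_2\to0$. Thus $\bar R\ge K_{22}e^{-h_2}\to1$.

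In (i), the lower endpoint is attained by $K=\frac R2\mathbf 1\mathbf 1^T$.

For (iii), fix $\tau\ge1$. Let
$$P_{12}=1,\qquad P_{ii}=1-1/\tau,\quad P_{i,i+1}=1/\tau\quad(2\le i\le\ell),$$
where the index $\ell+1$ means $1$ and all other entries vanish. For $\alpha,\beta>0$, the matrix $\operatorname{diag}(\alpha,\beta,\dots,\beta)P$ has a positive eigenvector with eigenvalue $\lambda$ whenever
$$\lambda\big(1+\tau(\lambda/\beta-1)\big)^m=\alpha \tag{14}$$
and the bracket is positive. Such a $\lambda$ is its spectral radius.

Take $\beta\in(1,R)$, define $\alpha>1$ by (14) with $\lambda=R$, and let $a=(\alpha,\beta,\dots,\beta)^T$. Lemma 4 supplies a matrix $K$ with $R_0=R$. As $\beta\downarrow1$, we have $\beta^*\to1$ and $\alpha\to R(1+\tau(R-1))^m$. Comparing (14) with (9) shows that $\bar R\to Y_\tau(R)$. Since $\tau\ge1$ was arbitrary, (iii) follows.

If $R\ge T_\ell$, this construction and Theorem 8(iii) give $F_\ell(R)\ge f_\ell(R)$, so equality holds. Finally, every irreducible nonnegative $2\times2$ matrix is reciprocal. Hence (ii) is the case $\ell=2$ of (iii). ∎

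**Remark 10.** Theorem 8 also gives a bound when the initial infection is not small. In (6), let $\varepsilon=\max_i\eta_i/g_i<1$. This is the largest share of any group's exposure that comes directly from the initial cases. The matrix
$$\tilde K=\operatorname{diag}\big(g/(g-\eta)\big)K\operatorname{diag}(s(0))$$
belongs to the same classes as $K$ and satisfies $g=\tilde K(\mathbf 1-e^{-g})$. Also, $1<\rho(\tilde K)\le R_0/(1-\varepsilon)$. If $F$ denotes the applicable bound $f_1$, $f_2$ or $F_\ell$, it follows that
$$\rho(\operatorname{diag}(s(\infty))K)\ \ge\ (1-\varepsilon)\,\rho(\operatorname{diag}(e^{-g})\tilde K)\ \ge\ (1-\varepsilon)\,F\big(R_0/(1-\varepsilon)\big).$$

### 4.3 Bound on the decay rate

Unlike $\bar R$, the rates $r$ and $d$ depend on more than the DC gain of $G$. Their ratio nevertheless has a bound that involves none of the rate parameters.

**Theorem 11.** *Consider the feedback system (4) under Assumptions 2 and 5. Then*
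$$d\le c_\ell\,r.$$
*In particular, $d\le r$ if $\ell\le3$. The constant $c_\ell$ is the best possible under Assumption 5(a) for every $\ell$, and under Assumption 5(b) for every even $\ell$.*

**Proof.** Since $1-f_\ell(R_c)\le c_\ell(R_c-1)$, the inequality follows from (8).

For sharpness, give each group a chain of $\nu$ stages:
$$\dot x^1=-x^1+u,\qquad \dot x^j=x^{j-1}-x^j\quad(2\le j\le\nu),\qquad y=Kx^\nu, \tag{15}$$
where $x^j\in\mathbb R^N$. The DC gain is $K$. The matrix $I+A+BC$ is nonnegative, and its $\nu$th power is block diagonal with blocks $K$. The same holds with $\operatorname{diag}(\bar s)C$ and $\operatorname{diag}(\bar s)K$ in place of $C$ and $K$. Hence
$$(1+r)^\nu=R_0,\qquad (1-d)^\nu=\bar R.$$

For (a), take $N=1$ and $\nu=\ell$. Then $\bar R=R_0^*$ and $d/r=\chi_\ell(1+r)$, where $r>0$ is arbitrary.

For (b), take $\nu=\ell/2$. By Theorem 9(ii), a reciprocal $K$ with any prescribed $R_0>1$ can be chosen with $\bar R$ arbitrarily close to $f_2(R_0)=f_\ell(1+r)^\nu$. Then $d/r$ is arbitrarily close to $\chi_\ell(1+r)$. ∎

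The table lists some values of the constants. These and the decimals in the examples below are rounded, and no proof uses them.

| $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bound $1/f_\ell(2)$ on the gain margin at $R_0=2$ | 2.46 | 3.55 | 7.19 | 27.3 | 301 |
| Bound $c_\ell$ on $d/r$ | 1 | 1 | 1 | 1.15 | 1.35 |

## 5 Group epidemic models

When $N=1$, Lemma 4 gives $\bar R=R_0^*$, so only the comparison of rates is at issue.

### 5.1 SEIR, SAIR and SIDARTHE models

The SEIR and SAIR models have two infected compartments. Theorem 11 therefore gives $d\le r$ for all parameters satisfying Assumption 2.

The SIDARTHE model [9] has four transmitting compartments, labelled I, D, A and R, which we take as the state $x$. New infections enter I, and progression follows I → D → R or I → A → R. No cycle contains both D and A, so Assumption 5(a) holds with $\ell=3$. Thus $d\le r$ for these compartments, for all positive rates with $R_0>1$.

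### 5.2 Models with several latent stages

**Example 12.** Take (15) with $N=1$, $\nu=4$ and $R_0=6$. This describes three latent stages followed by one infectious stage. Then $r\approx0.565$ and $d\approx0.649$, so the epidemic fades about 15% faster than it grew.

## 6 Networked epidemic models

### 6.1 SIR models

For a connected undirected network with symmetric weight matrix $W\ge0$ and rate vectors $\beta,\gamma\gg0$, let
$$A=-\operatorname{diag}(\gamma),\qquad B=I,\qquad C=\operatorname{diag}(\beta)W.$$
Then $K=\operatorname{diag}(\beta)W\operatorname{diag}(\gamma)^{-1}$ is reciprocal. If $R_0>1$, Theorems 8 and 11 give $\bar R\ge f_2(R_0)$ and $d\le r$. If $W$ is also positive semidefinite, as in proportionate mixing, then $\bar R\ge R_0^*$.

**Example 13.** Let $W$ be the adjacency matrix of a star with $k$ leaves. Give every node recovery rate $1$ and infection rate $\beta=R_0/\sqrt k$. The values $h_0$ at the hub and $h_1$ at a leaf satisfy
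$$h_0=k\beta(1-e^{-h_1}),\qquad h_1=\beta(1-e^{-h_0}).$$
In the notation of (2), $R_0^2=a(h_0)a(h_1)$ and $\bar R^2=b(h_0)b(h_1)$. As $k\to\infty$ we have $h_1\le\beta\to0$, so $\bar R\to f_2(R_0)$. Thus Theorem 8(ii) is sharp even for unweighted graphs with identical nodes. For $R_0=2$ and $k=1,4,100$, the values of $\bar R$ are $0.406$, $0.385$ and $0.311$, and the limit is $0.282$.

**Example 14.** On directed networks, $R_0$ alone gives no positive lower bound. Indeed, $f_\ell(R)\sim R\exp(-R^\ell/\ell)$ as $\ell\to\infty$ for fixed $R>1$. By Theorem 9, the gain margin can grow doubly exponentially with the number of groups.

The distinction between $F_\ell$ and $f_\ell$ is also needed. For $\ell=10$ and $R_0=1.05$, we have $f_{10}(R_0)\approx0.943$, whereas $F_{10}(R_0)\le Y_8(R_0)\approx0.891$.

**Remark 15.** Consider the sparse random graph on $V$ vertices with finitely many types, positive type frequencies $\pi_j$, and edge probabilities $W_{ij}/V$, where $W$ is symmetric and irreducible. Let $K=W\operatorname{diag}(\pi)$ and $R_0>1$. By the diameter theorem of [6], the largest finite distance in the graph, divided by $\log V$, converges in probability to
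$$\frac1{\log R_0}+\frac2{\log(1/\bar R)}.$$
For a given $R_0$, Theorems 8 and 9 show that the infimum of this constant is obtained by putting $\bar R=f_2(R_0)$. Among positive semidefinite $W$, the Erdős–Rényi graph minimises it.

### 6.2 SEIR models

The networked SEIR model without vital dynamics in [12, Section 6] has
$$A=\begin{bmatrix}-\operatorname{diag}(\sigma)&0\\ \operatorname{diag}(\sigma)&-\operatorname{diag}(\gamma)\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad C=\begin{bmatrix}\operatorname{diag}(\beta_E)W&\operatorname{diag}(\beta_I)W\end{bmatrix}.$$
Suppose that $W$ is symmetric and irreducible, that $\sigma,\gamma,\beta_I\gg0$, and that $\beta_E=\vartheta\beta_I$ for a scalar $\vartheta\ge0$. Then
$$K=\operatorname{diag}(\beta_I)W\big(\vartheta\operatorname{diag}(\sigma)^{-1}+\operatorname{diag}(\gamma)^{-1}\big)$$
is reciprocal, and Assumption 5(b) holds with $\ell=4$. For $R_0>1$ we obtain $\bar R\ge f_2(R_0)$ and $d\le c_4r$.

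By Example 13 and (15), the constant $c_4\approx1.15$ is approached on large stars with $\vartheta=0$, $\sigma=\gamma=\mathbf 1$ and a suitable $R_0$. So although neither a single latent stage nor an undirected network can alone make an epidemic fade faster than it grew, the two together can.

## 7 Conclusion

For strongly connected epidemic models of the form (4), in the limit of a small initial infection, we found the range of the residual reproduction number at a given BRN, up to its lower endpoint. The gain margin is bounded independently of network size under reciprocal mixing, whereas long directed cycles can make it arbitrarily large. The same decomposition into cycles gave the sharp comparison between the decay and growth rates.

Two questions remain open. Assumption 5(b) requires a single entry compartment in each group, so it does not cover networked SAIR models, and we do not know the best constant for $d/r$ in that case. It would also be useful to identify natural classes of networks on which $\bar R$ stays uniformly below one, since Theorem 9 shows that the BRN alone gives no such guarantee.

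## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] L. Almeida, P.-A. Bliman, G. Nadin, B. Perthame, and N. Vauchelet. Final size and convergence rate for an epidemic in heterogeneous populations. *Math. Models Methods Appl. Sci.*, 31:1021–1051, 2021.

[3] V. Andreasen. The final size of an epidemic and its relation to the basic reproduction number. *Bull. Math. Biol.*, 73:2305–2321, 2011.

[4] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[5] A. Bizzotto, F. Ball, and T. Britton. Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known. arXiv:2602.23885, 2026.

[6] B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 31:3–122, 2007.

[7] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA*, 72:780–783, 1975.

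[8] S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.*, 42:459–490, 1975.

[9] G. Giordano et al. Modelling the COVID-19 epidemic and implementation of population-wide interventions in Italy. *Nature Medicine*, 26:855–860, 2020.

[10] S. Janson and O. Riordan. Susceptibility in inhomogeneous random graphs. arXiv:0905.0437, 2009.

[11] W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proc. R. Soc. Lond. A*, 115:700–721, 1927.

[12] S. Z. Khong and L. Su. Steady-state analysis of networked epidemic models. arXiv:2305.19023, 2023.

[13] J. Ma and D. J. D. Earn. Generality of the final size formula for an epidemic of a newly invading infectious disease. *Bull. Math. Biol.*, 68:679–702, 2006.

[14] M. M. Nguyen, A. S. Freedman, S. A. Ozbay, and S. A. Levin. Fundamental bound on epidemic overshoot in the SIR model. arXiv:2303.01650, 2023.

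[15] P. van den Driessche and J. Watmough. Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission. *Math. Biosci.*, 180:29–48, 2002.
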